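\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\e}{\varepsilon}
\newcommand{\tmix}{t_{\rm mix}}
\newcommand{\TV}{{\rm TV}}
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1. }}{\hfill$\Box$\par\bigskip}

\begin{document}

\title{Particle deposition on a graph:\\ polynomial mixing of the height profile}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider ballistic deposition on a finite connected graph with $n$ vertices. Fleurke, Formentin and K\"ulske proved that the height profile converges to equilibrium and that the maximal height has Gaussian concentration. For uniform independent droppings their proof gives a mixing time of at most $n^{O(n)}$. We show that this mixing time is $O(n^4)$ on every connected graph, and that the order $n^4$ is attained.

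More generally, let $F$ be the expected time until a chain of particles links every vertex to every other. The mixing time is $O(F^2)$ for independent droppings, and $O(F^2/\alpha)$ for an irreducible driving Markov chain with holding probabilities at least $\alpha>0$. In both models the maximal height gained in $t$ steps is sub-Gaussian with variance parameter $O(Ft)$, and its mean is linear in $t$ up to an error $O(F)$. Each of these bounds is optimal in the worst case, up to a universal constant. The proof lets two colours compete and gives one of them a few extra particles.
\end{abstract}

\smallskip
\textit{Key--Words:} Ballistic deposition, Mixing time, Coupling, Competing growth, Concentration estimates, Heaps of pieces.

\section{Introduction}

In ballistic deposition, particles fall on the vertices of a graph and stick one unit above the highest particle in their neighbourhood. Rigorous results for models of this type on $\Z^d$ include a law of large numbers \cite{Se00} and bounds on the fluctuations \cite{Pe08,Su26}. Finite substrates were studied in \cite{AAK01,MRR19,Ma26} for strips and in \cite{FFK10,Br20} for general graphs.

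On a finite graph the profile seen from its maximum reaches an equilibrium. Fleurke, Formentin and K\"ulske \cite[Theorem 1]{FFK10} proved this for independent droppings and for droppings driven by an irreducible lazy Markov chain. They also proved Gaussian concentration of the maximal height, and showed that its means in equilibrium and from the flat start stay a bounded distance apart. Braun \cite{Br20} added a central limit theorem for uniform droppings. Both papers wait for a prescribed sequence of consecutive droppings which resets the profile. This is an instance of the memory loss property of random $(\max,+)$ matrices \cite{Mai97}. Such sequences are very rare: for uniform droppings on $n$ vertices, the argument of \cite{FFK10} gives a time scale of order $n^{6(n-1)}$ and a concentration constant of order $n^{-12(n-1)}$. We know of no earlier subexponential bound on the mixing time for general graphs.

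In this paper we prove all three assertions of that theorem, under the same hypotheses, with constants of the optimal worst-case order. The main result is that the profile mixes within the square of a flooding time $F$, times a laziness factor in the Markov case. For uniform droppings the largest mixing time among connected graphs with $n$ vertices turns out to be of order exactly $n^4$. The square has a simple origin. Two fast-growing regions far from each other keep their memory until their height difference, which behaves like a random walk, exceeds what is lost in travelling from one to the other.

For the upper bound we split the initial profile into a red and a blue part, and show that one colour soon covers the other. We insert extra particles at a small rate $\e$, but only on red sites. Up to times of order $\e^{-2}$ this hardly changes the law of the droppings. On the other hand, it decides the competition in a time of order $F/\e$. The two scales meet at $F^2$. Applying this forwards and backwards in time makes any two profiles coalesce.

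Several ideas are borrowed. Comparing competing growth processes at neighbouring rates is the method of H\"aggstr\"om and Pemantle \cite{HP00} for the two-type Richardson model. Perturbations which are small in total variation but move a passage time are used in \cite{Ch19}, and predictable perturbations of this kind are applied to the Richardson model in \cite{AEK26}. The time reversal is a version of the duality of Penrose \cite{Pe08}, written for heaps of pieces \cite{Vi86}. Our concentration bound for independent droppings adapts a monotonicity argument of Aldous \cite{Al16}, which Sudijono \cite{Su26} applied to deposition on $\Z^d$.

\section{The models and the main results}

\subsection{Independent particle droppings}

Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices and diameter $D$. A particle dropped at $i$ changes a height configuration $h\in\Z^V$ into $T_ih$, where
\[
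(T_ih)_i=1+\max\{h_k:{\rm dist}(k,i)\le1\},\qquad (T_ih)_j=h_j\quad (j\ne i).
\]
Given sites $v(1),v(2),\dots$, put $h(t)=T_{v(t)}h(t-1)$. The maximal height and the profile are
\[
m(t)=\max_j h_j(t),\qquad x(t)=(h_j(t)-m(t))_{j\in V}.
\]
In the first model the $v(t)$ are independent with a common law $p$, and $p_*=\min_ip(i)>0$. For this model we set $\kappa=1$.

\subsection{Markov chain particle droppings}

In the second model $(v(t))_{t\ge0}$ is an irreducible Markov chain on $V$, the \emph{driver}, with transition matrix $A$. It is lazy in the sense that $\alpha=\min_vA(v,v)>0$, and we set $\kappa=1/\alpha$. No relation between $A$ and $G$ is assumed. We use the same notation for independent droppings, with $A(v,\cdot)=p$ and still $\kappa=1$. In both models $(x(t),v(t))$ is a Markov chain. We write $\P_v$ for the law with $v(0)=v$.

\subsection{Main results}

A \emph{word} is a finite sequence of vertices, called its letters. A \emph{walk} is a nonempty word whose consecutive letters are equal or adjacent. A word \emph{contains} each of its subsequences, consecutive or not. It is \emph{connecting} if it contains a walk from $i$ to $j$ for all $i,j\in V$. The \emph{flooding time} is
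\[
F=\max_v\E_v\zeta,\qquad \zeta=\min\{t:(v(1),\dots,v(t))\text{ is connecting}\}.
\]
Let $H=\max_{v,i}\E_v\min\{t\ge1:v(t)=i\}$, so that $H=1/p_*$ for independent droppings. Lemma \ref{flood} shows that
\begin{equation}\label{FH}
H\le F\le 4H(D+\log n).
\end{equation}

\begin{theorem}\label{main}
There is a universal constant $C$ such that the following holds for both models on every finite connected graph with $n\ge 2$ vertices.
\begin{enumerate}
\item The chain $(x(t),v(t))$ has a unique invariant law $\pi$. There is a positive integer $t_*\le C\kappa F^2$ such that, from every initial state,
\[
\bigl\|\P((x(t),v(t))\in\cdot\,)-\pi\bigr\|_\TV\le 2^{-\lfloor t/t_*\rfloor}.
\]
Moreover, with probability at least $1-n2^{-\lfloor t/t_*\rfloor}$ the first $t$ droppings produce the same profile $x(t)$ from all initial configurations.
\item Let $\Delta_t=m(t)-m(0)$. For every initial law, $t\ge1$ and $y>0$,
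\begin{equation}\label{conc1}
\P(|\Delta_t-\E\Delta_t|\ge y)\le2\exp\Bigl(-\frac{y^2}{196\,Ft}\Bigr).
\end{equation}
For independent droppings and a deterministic initial configuration, also
\begin{equation}\label{conc2}
\P(|\Delta_t-\E\Delta_t|\ge y)\le2\exp\Bigl(-\frac{3p_*y^2}{8t}\Bigr).
\end{equation}
\item There is a speed $\gamma\in[1/F,1]$ such that $\E_\pi\Delta_t=\gamma t$ and, for every initial law,
\[
\sup_t|\E\Delta_t-\gamma t|\le6\gamma F\le 6F .
\]
\end{enumerate}
\end{theorem}

Let $\tmix$ be the first time at which the law of $x(t)$ is within $1/4$ of its equilibrium law in total variation, from every initial state. This worst-case distance is nonincreasing in $t$. Theorem \ref{main} gives $\tmix\le2C\kappa F^2$. For uniform independent droppings, \eqref{FH} turns this into
\[
\tmix\le 32C\,n^2(D+\log n)^2=O(n^4).
\]
The next theorem gives matching examples.

\begin{theorem}\label{lower}
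There are universal constants $c>0$ and $n_0$ such that the following holds.
\begin{enumerate}
\item If $n\ge n_0$ and $30\log_2n\le d\le n$, there is a connected graph with $n$ vertices and diameter at most $d$ on which uniform independent droppings have $F\le 8nd$ and $\tmix\ge cn^2d^2$.
\item If $n\ge4$ and $0<\alpha\le1/2$, there is an irreducible driver with all holding probabilities equal to $\alpha$ for which $\tmix\ge cF^2/\alpha$ on the complete graph with $n$ vertices.
\item For every even $t\ge4$ there are independent droppings on the path with three vertices, with $p_*=1/t$ and $t\le F\le13t$, such that each of the inequalities
\[
\P(|\Delta_t-\E\Delta_t|\ge t/4)\ge1/32,\qquad |\E\Delta_t-\gamma t|\ge t/32-1
\]
holds for some deterministic initial configuration.
\end{enumerate}
\end{theorem}

Thus the scales $F^2$, $F^2/\alpha$, $Ft$, $t/p_*$ and $F$ in Theorem \ref{main} cannot be lowered in general, and $d=n$ gives the order $n^4$. We do not claim that the bounds are sharp on each individual graph.

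\section{Independent particle droppings - the proof}

Apart from the proof of \eqref{conc2}, this section uses independence only in Lemma \ref{cost} and in \eqref{driver}. Everything else is written for a general driver. Section 4 supplies these two inputs for Markov chain droppings.

\subsection{Edge heights and the speed of growth}

It is convenient to record the heights $f_{\{i,j\}}=h_i\vee h_j$ on the edges, and to allow real and infinite values. For $f\in(\R\cup\{-\infty\})^E$ put $f[i]=\max_{e\ni i}f_e$ and
\[
(U_if)_e=\begin{cases}f[i]+1&\text{if }i\in e,\\ f_e&\text{otherwise.}\end{cases}
\]
If $f$ comes from $h$, then $U_if$ comes from $T_ih$ and $\max f=\max h$. We call a vector \emph{proper} if it has a finite entry. For a word $w=(w_1,\dots,w_t)$ let $U_w=U_{w_t}\cdots U_{w_1}$, and let $\bar w$ be the reversed word. We write $f(t)=U_{v(t)}f(t-1)$ and $m(t)=\max f(t)$.

The maps $U_w$ are monotone, satisfy $U_wf\ge f$, and commute with pointwise maxima and with the addition of constants. One letter raises $\max f$ by at most one. By induction on the length of $w$, the entry $(U_wf)_e$ is the maximum of $f_e$ and the numbers $f[i_1]+k$, taken over all walks $(i_1,\dots,i_k)$ contained in $w$ with $i_k\in e$. If $L(w)$ is the largest number of letters of a walk in $w$, it follows that
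\begin{gather}
\min f+L(w)\le\max U_wf\le\max f+L(w),\label{walk}\\
\min U_wf\ge\max f+1\quad\text{if $w$ is connecting.}\label{conn}
\end{gather}
Finally, let $\langle f,g\rangle=\max_e(f_e+g_e)$. The expression $\langle U_if,g\rangle=\langle f,g\rangle\vee(1+f[i]+g[i])$ is symmetric in $f$ and $g$. Hence
\begin{equation}\label{dual}
\langle U_wf,g\rangle=\langle f,U_{\bar w}g\rangle .
\end{equation}

\begin{lem}\label{flood}
The bounds \eqref{FH} hold for every irreducible driver.
\end{lem}

\begin{proof}
A connecting word contains every letter, so $H\le F$. Let $\tau=\min\{t\ge1:v(t)=i\}$. The inequality $\tau^k\le k\sum_{0\le s<\tau}(\tau-s)^{k-1}$ and the Markov property give $\max_v\E_v\tau^k\le k!H^k$ by induction. Hence $\E_ve^{\tau/(2H)}\le2$. The waiting time for a given shortest path is a sum of at most $D+1$ successive times of this kind. Summing over the ordered pairs of vertices gives $\E_ve^{\zeta/(2H)}\le n^22^{D+1}$, and Jensen's inequality finishes the proof.
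\end{proof}

The next lemma is an approximate Wald identity. The factor $\gamma$ in its error term will be essential.

\begin{lem}\label{wald}
For every irreducible $A$ there is a number $\gamma\in[1/F,1]$ with the following property. Let $f(0)$ be deterministic and proper. Let $\sigma$ be an integrable stopping time of a filtration with respect to which the driver is Markov with matrix $A$. Then
\[
\bigl|\E_v[m(\sigma)-m(0)]-\gamma\,\E_v\sigma\bigr|\le6\gamma F\qquad\text{for all }v.
\]
\end{lem}

\begin{proof}
The sequence $a(k)=\max_v\E_vL(v(1),\dots,v(k))$ is subadditive. Put $\gamma=\lim a(k)/k=\inf a(k)/k\le1$. Fix $k$ and a vertex $v_*$ attaining $a(k)$. Let $\rho$ be the first time $t\ge\zeta$ with $v(t)=v_*$. Then $\E_v\rho\le2F$ for every $v$.

Start from $v_*$ and $f=0$, and repeat the cycle which consists of $k$ steps followed by a copy of $\rho$. The cycles are i.i.d.\ with mean length at most $k+2F$. By \eqref{walk} and \eqref{conn}, each cycle raises $\min f$ by at least the value of $L$ on its first $k$ letters. So $\liminf m(t)/t\ge a(k)/(k+2F)$ almost surely, and Fatou's lemma gives
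\begin{equation}\label{aupper}
a(k)\le\gamma(k+2F).
\end{equation}

Now take any $v$ and any proper $f(0)$. By \eqref{walk} and \eqref{conn}, $\E_v[m(\rho+k)-m(0)]\ge a(k)\ge\gamma k$. Conditioning at time $k$ and using \eqref{aupper},
\[
\E_v[m(\rho+k)-m(k)]\le\E_v[a(\rho);\rho\le k]+\E_v[\rho;\rho>k]\le4\gamma F+o(1)
\]
as $k\to\infty$. The $o(1)$ is uniform, since there are finitely many pairs $(v,v_*)$. Thus, uniformly in $v$ and $f(0)$,
\begin{equation}\label{twosided}
-4\gamma F-o(1)\le\E_v[m(k)-m(0)]-\gamma k\le2\gamma F .
\end{equation}
For bounded $\sigma$, apply \eqref{twosided} to $m(k)-m(0)$ and, conditionally at time $\sigma$, to $m(k)-m(\sigma)$. Subtracting and letting $k\to\infty$ gives the claim. Monotone convergence extends it to integrable $\sigma$.

Finally, let $\sigma$ be the time needed for $k$ successive connecting words. By \eqref{conn}, $k\le\gamma(k+6)F$ for all $k$, so $\gamma F\ge1$.
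\end{proof}

\subsection{Competition of two colours}

Let $r,b$ be proper vectors, red and blue, such that no finite entry of $r$ differs from a finite entry of $b$ by an integer. We call such a pair \emph{separated}. The maps $U_w$ act on both vectors and preserve this property. Red is \emph{alive} if $r_e>b_e$ for some $e$, and blue is alive if $b_e>r_e$ for some $e$. At least one colour is always alive. By monotonicity, a colour which is dead stays dead. A vertex $i$ is \emph{red} if $r[i]>b[i]$.

Fix $0<\e\le1/2$. Declare each step $s=1,2,\dots$ independently to be \emph{extra} with probability $\e$, and \emph{regular} otherwise. Put $u(0)=v$. Given the past and the type of step $s$, draw the letter $u(s)$ from $A(u(s-1),\cdot)$ if the step is regular, and from $B(u(s-1),\cdot)$ if it is extra. For independent droppings we take $B=A$, and in Section 4 we shall take $B=I$. With either choice the regular letters form a chain with matrix $A$ started at $v$, independent of the types of the steps.

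We run three processes from the same pair $(r,b)$:
\begin{itemize}
\item $(r^-,b^-)$ accepts only the regular letters;
\item $(r^+,b^+)$ accepts all letters;
\item $(r^\circ,b^\circ)$ accepts the regular letters, and those extra letters which fall on a vertex that is red in its own current state.
\end{itemize}
For $\star\in\{-,\circ,+\}$ write $f^\star=r^\star\vee b^\star$ and $m^\star=\max f^\star$. The process $f^+$ has the irreducible driver $A^+=(1-\e)A+\e B$. Let $\gamma^+$ be its speed and $F^+$ its flooding time. A regular letter takes at most two steps on average, so $F^+\le2F$. Write $\chi^2(q,q')=\sum_i(q(i)-q'(i))^2/q'(i)$, with $0/0=0$.

\begin{lem}\label{cost}
For independent droppings the following holds.
\begin{enumerate}
\item[(a)] $\gamma^+\ge\gamma$.
\item[(b)] In each of the processes $+$ and $\circ$, let $q$ be the law of the next accepted letter given the earlier accepted letters. Let $z$ be the last of these, or $z=v$ if there is none. Then $\chi^2(q,A(z,\cdot))\le\kappa\e^2$.
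\end{enumerate}
\end{lem}

\begin{proof}
Since $A^+=A$, only (b) for the process $\circ$ needs proof. If $W$ is its current set of red vertices, then
\[
q(i)=p(i)\,\frac{1-\e+\e1_W(i)}{1-\e+\e p(W)},\qquad
\chi^2(q,p)=\frac{\e^2p(W)(1-p(W))}{(1-\e+\e p(W))^2}\le\e^2 .
\]
\end{proof}

The next lemma says that, where a colour is on top, blue gains nothing from the extra particles on red sites, and red gains nothing from the others.

\begin{lem}\label{compare}
After every step, $b^\circ\le b^-\vee r^\circ$ and $r^+\le r^\circ\vee b^+$.
\end{lem}

\begin{proof}
Both inequalities hold initially. An inequality of this form is preserved when the same map $U_i$ is applied to all three vectors in it. This covers regular steps. Consider an extra letter $i$.

If $\circ$ accepts it, then $U_i$ is applied to all three vectors of the second inequality. In the first, the new entries on the edges containing $i$ satisfy $b_e^\circ<r_e^\circ$, because $i$ was red. The other entries do not change.

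If $\circ$ rejects it, the first inequality is unaffected. Before the step we have $r^\circ[i]\le b^\circ[i]\le b^+[i]$, since the word accepted by $\circ$ is a subsequence of that accepted by $+$. Hence $r^+[i]\le r^\circ[i]\vee b^+[i]=b^+[i]$. After the step, therefore, $r^+_e\le b^+_e$ on the edges containing $i$, and again the other entries do not change.
\end{proof}

\begin{lem}\label{two}
Let $0<\delta\le1$ and $t\ge4\cdot10^5\,\delta^{-6}\kappa F^2$. For every separated pair and every $v$, the $\P_v$-probability that both colours are alive after $t$ droppings is at most $\delta$.
\end{lem}

\begin{proof}
Put $\e=\delta/(3\sqrt{2\kappa t})$, $\lambda=24/\delta$ and $K=\lambda\gamma^+F$.

\emph{Step 1: the process $+$ gets ahead.} Let $X(s)=m^+(s)-m^-(s)$, let $\sigma$ be the first step at which $X\ge K$, and put $\sigma'=\sigma\wedge k$ for a fixed $k$. Since $X$ increases by at most one per step and $\gamma^+F\ge\gamma F\ge1$,
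\[
X(\sigma')\le K+1\le(\lambda+1)\gamma^+F.
\]
Let $N$ be the number of regular steps up to $\sigma'$. By Wald's identity, $\E N=(1-\e)\E\sigma'$. Let $\theta_j$ be the $j$th regular step, and let $\mathcal G_j$ be generated by $\theta_{j+1}$ and all types and letters before step $\theta_{j+1}$. The regular letters are Markov with matrix $A$ for this filtration. Also $N$ is a stopping time for it, because $\{N\le j\}=\{\sigma'<\theta_{j+1}\}$. So Lemma \ref{wald} applies to both $m^+$ and $m^-$. With $F^+\le2F$ and $\gamma\le\gamma^+$ it gives
\[
\E X(\sigma')\ge\gamma^+(\E\sigma'-12F)-\gamma\bigl((1-\e)\E\sigma'+6F\bigr)\ge\gamma^+(\e\,\E\sigma'-18F).
\]
Letting $k\to\infty$ yields $\E\sigma\le(\lambda+19)F/\e$.

Let $\sigma_1$ be the first step such that the regular letters in $(\sigma,\sigma_1]$ form a connecting word, and define $\sigma_2$ from $\sigma_1$ in the same way. The interval $(\sigma,\sigma_2]$ has on average at most $2F$ regular steps and at most $4F$ steps in all. By the strong Markov property and Lemma \ref{wald},
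\begin{equation}\label{ahead}
\E\sigma_2\le(\lambda+21)F/\e,\qquad \E[m^-(\sigma_2)-m^-(\sigma)]\le8\gamma F .
\end{equation}

\emph{Step 2: the lead decides the competition.} Let $\mathcal R,\mathcal B\subset V^t$ be the sets of words after which red, respectively blue, is alive. Let $w^+$ and $w^\circ$ consist of the first $t$ letters accepted by $+$ and by $\circ$. Suppose that $w^+\in\mathcal R$ and $w^\circ\in\mathcal B$. Then at each step $s\le t$ red is alive in $+$ and blue is alive in $\circ$.

By Lemma \ref{compare}, an edge with $r_e^+>b^+_e$ has $f_e^+\le r^\circ_e$, and an edge with $b_e^\circ>r_e^\circ$ has $f^\circ_e\le b_e^-$. Therefore
\[
\min f^+(s)\le m^\circ(s),\qquad \min f^\circ(s)\le m^-(s)\qquad(s\le t).
\]
If in addition $\sigma_2\le t$, these inequalities and \eqref{conn} give
\[
m^-(\sigma)+K\le m^+(\sigma)\le\min f^+(\sigma_1)\le m^\circ(\sigma_1)\le\min f^\circ(\sigma_2)\le m^-(\sigma_2).
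\]
From \eqref{ahead} and Markov's inequality we conclude that
\begin{equation}\label{decide}
\P(w^+\in\mathcal R,\ w^\circ\in\mathcal B)\le\frac8\lambda+\frac{(\lambda+21)F}{\e t}.
\end{equation}

\emph{Step 3: removing the extra particles.} Let $\mu$ be the law of $(v(1),\dots,v(t))$ under $\P_v$. Relative entropy is bounded by $\chi^2$. By Lemma \ref{cost}(b) and the chain rule, the laws of $w^+$ and $w^\circ$ therefore have relative entropy at most $\kappa\e^2t$ with respect to $\mu$. By Pinsker's inequality each is within $\e\sqrt{\kappa t/2}$ of $\mu$ in total variation. Since $\mathcal R\cup\mathcal B=V^t$,
\begin{align*}
\mu(\mathcal R\cap\mathcal B)=\mu(\mathcal R)+\mu(\mathcal B)-1
&\le\P(w^+\in\mathcal R)+\P(w^\circ\in\mathcal B)-1+\e\sqrt{2\kappa t}\\
&\le\frac8\lambda+\frac{(\lambda+21)F}{\e t}+\e\sqrt{2\kappa t},
\end{align*}
by \eqref{decide}. The first and third terms equal $\delta/3$. The second is at most $135\,\delta^{-2}F\sqrt{2\kappa/t}\le\delta/3$.
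\end{proof}

We can pass to any number of colours at the cost of a factor two.

\begin{lem}\label{many}
Let $\delta,t$ be as in Lemma \ref{two} and $w=(v(1),\dots,v(t))$. Let $(g^a)$ be a finite nonempty family of proper vectors, where the finite entries of $g^a$ lie in $\eta_a+\Z$ and the numbers $\eta_a\in[0,1)$ are distinct. With $\P_v$-probability at least $1-2\delta$ there is a \emph{winner}, that is, an index $a$ with $U_wg^a\ge U_wg^{a'}$ for all $a'$.
\end{lem}

\begin{proof}
At each edge where $\max_aU_wg^a$ is finite, exactly one index attains the maximum. If there is no winner, at least two indices occur in this way. Colour the indices red or blue by fair coins independent of $w$, and let $r$ and $b$ be the maxima of the $g^a$ over the two classes. Given a word without a winner, both colours are alive after it with probability at least $1/2$. Given a colouring, both are alive with probability at most $\delta$, by Lemma \ref{two}; if a class is empty this probability is zero.
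\end{proof}

\subsection{Coalescence - convergence to the invariant distribution}

Let $\nu$ be the invariant law of $A$. Let $\hat A(i,j)=\nu(j)A(j,i)/\nu(i)$ be the reversed driver and $\hat F$ its flooding time. The reversed driver belongs to the same model as $A$, with the same $\kappa$. We shall use the bounds
\begin{equation}\label{driver}
\hat F\le2F,\qquad \max_{v,v'}\|A^t(v,\cdot)-A^t(v',\cdot)\|_\TV\le2F\sqrt{\kappa/t}\quad(t\ge1).
\end{equation}
They are trivial for independent droppings, where $\hat A=A$ and all rows of $A$ agree. Fix
\[
\delta=1/32,\qquad s=\lceil16\cdot10^5\,\delta^{-6}\kappa F^2\rceil.
\]
Then Lemma \ref{many} applies to words of length $s$ from either driver. Moreover $F/s\le\delta$, and the rows of $A^s$ are within $\delta$ of each other and hence of $\nu$.

\begin{lem}\label{coal}
Let $h(0),h'(0)\in(\Z\cup\{-\infty\})^V$ be proper, and let them evolve under the same droppings. For every $v$, with $\P_v$-probability at least $3/4$ there is an integer $k$ such that $h(4s+1)=h'(4s+1)+k$.
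\end{lem}

\begin{proof}
Split the first $4s+1$ letters into $w^0,w^1,z,w^2,w^3$, where each $w^j$ has length $s$ and $z=v(2s+1)$ is a single letter. Let $f,f'$ be the edge heights of the two processes after $w^0$, and put
\[
R=U_zU_{w^1}f,\qquad R'=U_zU_{w^1}f'.
\]
Let $\iota^e$ be the vector which is $0$ at $e$ and $-\infty$ elsewhere, and put $W_e=\max U_{w^2}\iota^e\in\Z$. Choose distinct numbers $\eta_e\in[0,1)$. Let $e_1$ be the unique maximiser of $R_e+\eta_e+W_e$, and $e_2$ that of $R'_e+\eta_e+W_e$.

\emph{Forwards in time.} Condition on the letters up to $z$. Apply Lemma \ref{many} to the word $w^2$ and the vectors $R_e+\eta_e+\iota^e$ with $R_e$ finite. A winner must be $e_1$, as one sees by comparing maximal entries. Taking integer parts, and using $R=\max_e(R_e+\iota^e)$, we obtain the first of the identities
\begin{equation}\label{forward}
U_{w^2}R=R_{e_1}+U_{w^2}\iota^{e_1},\qquad U_{w^2}R'=R'_{e_2}+U_{w^2}\iota^{e_2}.
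\end{equation}
The second follows in the same way. Each fails with probability at most $2\delta$.

\emph{Backwards in time.} Put $g^e=\eta_e+W_e+U_z\iota^e$ for $e\in E$. Consider the event that this family has a winner for the reversed word $\overline{w^1}$. It depends only on $(w^1,z,w^2)$. If the driver is stationary, then given $(z,w^2)$ the word $\overline{w^1}$ is generated by $\hat A$ started at $z$. In that case the event fails with probability at most $2\delta$. Since $\|A^s(v,\cdot)-\nu\|_\TV\le\delta$, it fails with $\P_v$-probability at most $3\delta$. By \eqref{dual},
\[
\langle f,U_{\overline{w^1}}\,g^e\rangle=R_e+\eta_e+W_e,\qquad
\langle f',U_{\overline{w^1}}\,g^e\rangle=R'_e+\eta_e+W_e .
\]
A winner maximises both left-hand sides. If there is one, then $e_1=e_2$.

Hence, outside an event of probability $7\delta$, \eqref{forward} shows that the two vectors of edge heights after $w^2$ differ by a constant $k$. From then on each particle lands at heights differing by $k$ in the two processes. The word $w^3$ is connecting, and so visits every vertex, except with probability at most $F/s\le\delta$. The total probability of failure is at most $8\delta=1/4$.
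\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, part 1]
Put $t_*=5s+1$. Given two initial states, couple the drivers so that they agree at time $s$ with probability at least $1-\delta$. On this event let them move together afterwards. By Lemma \ref{coal}, the two copies of $(x,v)$ agree at time $t_*$ with probability at least $1/2$. So the $t_*$-step kernel contracts total variation by a factor $1/2$. This gives existence and uniqueness of $\pi$ and the stated bound.

For the last assertion, iterate Lemma \ref{coal}. Under the same droppings, two given configurations fail to differ by a constant at time $t$ with probability at most $2^{-\lfloor t/t_*\rfloor}$. Compare the flat configuration with each of the $n$ configurations $\iota^i$, equal to $0$ at the vertex $i$ and $-\infty$ elsewhere. Every $h$ equals $\max_i(h_i+\iota^i)$, and the maps $T_j$ commute with maxima and constants. If all $n$ comparisons succeed, every $h$ therefore leads to the same profile.
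\end{proof}

\subsection{Concentration of the total height}

\begin{proof}[Proof of Theorem \ref{main}, parts 2 and 3]
Lemma \ref{wald} with $\sigma=t$ gives the bound in part 3. Under $\pi$ the increments of $m$ are stationary, so $\E_\pi\Delta_t$ is linear in $t$ and must equal $\gamma t$.

Let $(\mathcal F_k)$ be the natural filtration and $M_k=\E[\Delta_t\mid\mathcal F_k]$ for $k\le t$. By part 3,
\[
|M_k-\Delta_k-\gamma(t-k)|\le6F .
\]
Suppose $t\ge F$. Sample this martingale at the positive multiples of $\lceil F\rceil$ below $t$ and at $t$, and start it from $\E\Delta_t$ with the trivial $\sigma$-field. There are at most $2t/F$ increments. Given the past, each lies in an interval of length $\lceil F\rceil+12F\le14F$. For intervals of lengths $l_j$, the Azuma--Hoeffding inequality bounds the two-sided tail by $2\exp(-2y^2/\sum l_j^2)$. This is \eqref{conc1}. If $t<F$, use a single increment, which lies in an interval of length $t$.

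For \eqref{conc2} we argue as in \cite[Lemma 1]{Al16}. Let $\varphi_j(h)$ be the expected maximal height after $j$ independent droppings from $h$. On the event $h(k-1)=h$,
\[
M_k-M_{k-1}=a_{v(k)}-\sum_ip(i)a_i,\qquad a_i=\varphi_{t-k}(T_ih)-\varphi_{t-k}(h).
\]
Monotonicity gives $a_i\ge0$, and $\sum_ip(i)a_i=\varphi_{t-k+1}(h)-\varphi_{t-k}(h)\le1$. Hence $a_i\le1/p_*$, and both the absolute value and the conditional variance of each increment are at most $1/p_*$. Freedman's inequality \cite{Fr75} states that a martingale with increments bounded by $l$ and conditional variances summing to at most $Q$ has two-sided tail at most $2\exp(-y^2/(2Q+2ly/3))$. With $l=1/p_*$ and $Q=t/p_*$ this gives \eqref{conc2} for $y\le t$. For $y>t$ the probability is zero.
\end{proof}

\section{Markov chain particle droppings - the proof}

It remains to prove the conclusions of Lemma \ref{cost} and the bounds \eqref{driver} for an irreducible lazy driver, with $\kappa=1/\alpha$. An arbitrary extra letter could now create a forbidden transition. We therefore take $B=I$: an extra particle falls on the same site as the previous one.

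\begin{lem}
With $B=I$ and $\kappa=1/\alpha$, assertions (a) and (b) of Lemma \ref{cost} hold.
\end{lem}

\begin{proof}
(a) Start from $f=0$ and choose a longest walk in the first $k$ regular letters, as a function of these letters. Each regular letter is followed by a run of extra copies of itself. The lengths of the runs have mean $\e/(1-\e)$ and are independent of the regular letters. Adding the copies to the chosen walk gives another walk. Hence $\E m^+(\theta_{k+1})\ge\E m^-(\theta_k)/(1-\e)$, where $\theta_k$ is again the $k$th regular step. By Lemma \ref{wald},
\[
\gamma^+\Bigl(\frac{k+1}{1-\e}+6F^+\Bigr)\ge\frac{\gamma(k-6F)}{1-\e}.
\]
Let $k\to\infty$.

(b) A rejected letter does not move the driver, so its current position is $z$. If the process is $\circ$ and $z$ is not red, all extra letters are rejected until the next regular one, and $q=A(z,\cdot)$. In all other cases $q=(1-\e)A(z,\cdot)+\e1_{\{z\}}$. Then $\chi^2(q,A(z,\cdot))=\e^2(1/A(z,z)-1)\le\e^2/\alpha$.
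\end{proof}

\begin{lem}
The bounds \eqref{driver} hold with $\kappa=1/\alpha$.
\end{lem}

\begin{proof}
Let $\tau_i=\min\{t\ge0:v(t)=i\}$, and let $\hat\E$ refer to the reversed driver. A word is connecting if and only if its reversal is. Therefore $\hat\E_\nu\zeta=\E_\nu\zeta\le F$. The random target lemma \cite[Lemma 10.1]{LP17} says that, for an irreducible chain with invariant law $\nu$, the sum $\sum_i\nu(i)\hat\E_v\tau_i$ does not depend on $v$. It thus equals $\sum_i\nu(i)\hat\E_\nu\tau_i\le\hat\E_\nu\zeta\le F$. Averaging the inequality $\hat\E_v\zeta\le\hat\E_v\tau_i+\hat\E_i\zeta$ over $i$ with weights $\nu(i)$ gives $\hat F\le2F$.

For the second bound, let $J(i)$ be the expected number of visits to $i$ before time $\tau_{v'}$, starting from $v$. As a row vector it satisfies
\[
J(I-A)=1_{\{v\}}-1_{\{v'\}},\qquad \|J\|_1=\E_v\tau_{v'}\le F.
\]
Write $A=\frac\alpha2I+(1-\frac\alpha2)Q$ with $Q$ stochastic. Then $A^t=\sum_k\beta_kQ^k$, where $\beta$ is the binomial law with parameters $t$ and $1-\alpha/2$. A binomial law is unimodal, and its largest atom is at most the reciprocal of its standard deviation. So $\sum_{k\in\Z}|\beta_k-\beta_{k-1}|=2\max_k\beta_k\le4/\sqrt{\alpha t}$. Since $I-A=(1-\frac\alpha2)(I-Q)$,
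\[
\|A^t(v,\cdot)-A^t(v',\cdot)\|_\TV=\tfrac12\|J(I-A)A^t\|_1\le\frac F2\sum_{k\in\Z}|\beta_k-\beta_{k-1}|\le\frac{2F}{\sqrt{\alpha t}}.
\]
\end{proof}

With these two lemmas, Section 3 proves Theorem \ref{main} for Markov chain droppings.

\section{Optimality of the bounds}

We now prove Theorem \ref{lower}.

\subsection{Two cliques joined by a path}

\begin{proof}[Proof of part 1]
For large $n$ we can choose an integer $\ell\in[d/6,d/5]$ with $n-\ell$ even. Take two cliques $Q_1,Q_2$ with $(n-\ell)/2$ vertices each, and a path $P=(z_1,\dots,z_\ell)$. Join $z_1$ to a vertex $q_1\in Q_1$ and $z_\ell$ to a vertex $q_2\in Q_2$. The diameter is $\ell+3\le d$, and \eqref{FH} gives $F\le8nd$. A particle falls on a given clique with probability $\mu=(n-\ell)/(2n)\ge2/5$, and on $P$ with probability at most $1/5$. Put
\[
\Lambda=\ell n/6,\qquad t=\lfloor10^{-6}\Lambda^2\rfloor .
\]
Let $N_Y(I)$ count the droppings on $Y\subset V$ during an integer interval $I$. We consider three events.

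(i) \emph{No interval in $[1,t]$ of at most $\Lambda$ steps contains the word $(z_1,\dots,z_\ell)$ or its reversal.} Since $\ell\ge5\log_2n$ and $t\le n^4$, this fails with probability at most
\[
2t\binom{\lfloor\Lambda\rfloor}{\ell}n^{-\ell}\le2t(e/6)^\ell\le2/n.
\]

(ii) \emph{For $Y\in\{Q_1,Q_2,P\}$ and all intervals $I\subset[1,t]$, the count $N_Y(I)$ is within $\Lambda/100$ of its mean.} It suffices that all initial intervals deviate by at most $\Lambda/200$. By Kolmogorov's inequality this fails with probability at most $3(t/4)(200/\Lambda)^2\le0.03$.

(iii) \emph{We have $Z\le\Lambda/10$, where}
\[
Z=\sum_{a=1}^2\ \sum_{1\le s<s'\le t}1_{\{v(s)=v(s')=q_a\}}\bigl(N_P((s,s'))-N_{Q_a}((s,s'))\bigr)^+ .
\]
If $(s,s')$ has $k$ steps, the difference of counts is a sum of $k$ independent variables in $[-1,1]$ with mean at most $-1/5$. By Hoeffding's inequality its positive part has mean at most $ke^{-k/50}$. So $\E Z\le5000\,t/n^2$. Since $\Lambda\le n^2/30$, the event (iii) fails with probability at most $0.002$.

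For large $n$ the three events hold together with probability at least $0.9$. Assume that they hold. Start with height $0$ at one vertex of $Q_1\setminus\{q_1\}$ and height $-t$ elsewhere. The droppings on $Q_1$ form a walk, so
\begin{equation}\label{left}
\max_{Q_1}h(t)\ge\mu t-\Lambda/100>0 .
\end{equation}
If a vertex of $Q_2$ has positive height at time $t$, trace back the particles on which its top particle rests. This shows that its height is at most the number of letters of some walk in $(v(1),\dots,v(t))$ which starts in $Q_1$ and ends in $Q_2$. Fix such a walk.

A \emph{crossing} is the open time interval between two successive visits of the walk to $Q_1\cup Q_2$ which lie in different cliques. There are $j\ge1$ crossings. By (i), each crossing $I$ has more than $\Lambda$ steps. By (ii), the walk has at most
\[
N_P(I)\le|I|/5+\Lambda/100\le\mu|I|-\Lambda/5+\Lambda/100
\]
letters in it. Removing the crossings from $[1,t]$ leaves $j+1$ intervals. In each such interval $I$ the walk meets only one clique $Q_a$, and each of its excursions into $P$ lies between two visits to $q_a$. So it has at most $N_{Q_a}(I)$ letters in $I$, plus the terms of $Z$ which belong to these excursions. Altogether the walk has at most
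\[
\mu t-\frac{j\Lambda}5+\frac{(2j+1)\Lambda}{100}+Z\le\mu t-\frac{7\Lambda}{100}
\]
letters. Comparing with \eqref{left}, we find that $\max_{Q_1}x(t)>\max_{Q_2}x(t)$ with probability at least $0.9$. From the mirror-image initial configuration, this event has probability at most $0.1$. One of the two laws is therefore at distance at least $0.4$ from equilibrium, and $\tmix>t\ge cn^2d^2$.
\end{proof}

\subsection{Laziness and the concentration constants}

\begin{proof}[Proof of part 2]
Identify $V$ with $\Z/n\Z$, and put $A(v,v)=\alpha$ and $A(v,v+1)=1-\alpha$. Two full rounds give a connecting word on the complete graph, so $F\le4n$. For $t\ge1$ the profile has its unique maximum at $v(t)$, and in equilibrium this position is uniform.

Let $1\le t\le n^2/(160\alpha)$. By Chebyshev's inequality, the number of holding steps differs from $\alpha t$ by less than $n/4$ with probability at least $0.9$. In that case $v(t)$ lies in a deterministic set of at most $\lceil n/2\rceil\le3n/5$ vertices. So the distance from equilibrium is at least $0.3$, as it also is at time $0$. Hence $\tmix>n^2/(160\alpha)\ge F^2/(2560\alpha)$.
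\end{proof}

\begin{proof}[Proof of part 3]
On the path $1\sim2\sim3$ let $p(1)=p(2)=1/t$. Then $H=t$, and \eqref{FH} gives $t\le F\le13t$. Start from $h=(0,-t,-t)$. With probability $(1-2/t)^t\ge1/16$ all $t$ particles fall on $3$, and then $\Delta_t=0$. With probability $\frac12(1-2/t)^{t-1}\ge1/32$, one of the first $t/2$ particles falls on $2$ and all the others fall on $3$. Then $\Delta_t\ge t/2$. On one of these two events $|\Delta_t-\E\Delta_t|\ge t/4$, which is the first inequality.

From this start $\E\Delta_t\le15t/16$. From the flat start $\E\Delta_t\ge tp(3)=t-2$. One of these two means differs from $\gamma t$ by at least $t/32-1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Al16} D.J. Aldous, Weak concentration for first passage percolation times on graphs and general increasing set-valued processes, \emph{ALEA} 13 (2016), 925--940; arXiv:1604.06418.

\bibitem{AEK26} G. Amir, D. Elboim, G. Kozma, No coexistence in the two-type Richardson model when one side is stronger than the other, arXiv:2611.30382 (2026).

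\bibitem{AAK01} R. Atar, S. Athreya, M. Kang, Ballistic deposition on a planar strip, \emph{Electron. Commun. Probab.} 6 (2001), 31--38.

\bibitem{Br20} G. Braun, On the growth of a ballistic deposition model on finite graphs, arXiv:2001.09836 (2020).

\bibitem{Ch19} S. Chatterjee, A general method for lower bounds on fluctuations of random variables, \emph{Ann. Probab.} 47 (2019), 2140--2171.

\bibitem{FFK10} S.R. Fleurke, M. Formentin, C. K\"ulske, Dependent particle deposition on a graph: concentration properties of the height profile, arXiv:1003.4599 (2010).

\bibitem{Fr75} D.A. Freedman, On tail probabilities for martingales, \emph{Ann. Probab.} 3 (1975), 100--118.

\bibitem{HP00} O. H\"aggstr\"om, R. Pemantle, Absence of mutual unbounded growth for almost all parameter values in the two-type Richardson model, \emph{Stochastic Process. Appl.} 90 (2000), 207--222.

\bibitem{LP17} D.A. Levin, Y. Peres, \emph{Markov Chains and Mixing Times}, 2nd ed., American Mathematical Society, 2017.

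\bibitem{Mai97} J. Mairesse, Products of irreducible random matrices in the $(\max,+)$ algebra, \emph{Adv. Appl. Probab.} 29 (1997), 444--477.

\bibitem{MRR19} T. Mansour, R. Rastegar, A. Roitershtein, On ballistic deposition process on a strip, \emph{J. Stat. Phys.} 177 (2019), 626--650.

\bibitem{Ma26} M. Matijasevick, Gaps between roots in ballistic deposition on a strip: linear variance, Gaussian limits and a Poisson regime, arXiv:2610.21094 (2026).

\bibitem{Pe08} M.D. Penrose, Growth and roughness of the interface for ballistic deposition, \emph{J. Stat. Phys.} 131 (2008), 247--268.

\bibitem{Se00} T. Sepp\"al\"ainen, Strong law of large numbers for the interface in ballistic deposition, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 36 (2000), 691--736.

\bibitem{Su26} T. Sudijono, A linear variance bound for ballistic deposition, arXiv:2609.24056 (2026).

\bibitem{Vi86} G.X. Viennot, Heaps of pieces I: basic definitions and combinatorial lemmas, in \emph{Combinatoire \'enum\'erative}, Lecture Notes in Math. 1234, Springer, 1986, 321--350.

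\end{thebibliography}

\end{document}
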